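# Memory Asymmetry Acts as Friction: A Short Proof of Local Convergence in Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in zero-sum games tends to cycle around the Nash equilibrium. Fujimoto, Ariu, and Abe showed that it converges locally when one agent remembers the last round and the other remembers nothing. Their proof linearizes five-dimensional dynamics at a continuum of equilibria. Three eigenvalues vanish there, so its last step rests on the stability theory of manifolds of fixed points. This study gives a proof by elementary calculus. We observe that the strategy of the memoryless agent satisfies an exact scalar equation of a damped oscillator. The energy of this oscillator bounds the speed of both agents, so its decay gives stability and exponential convergence at once. No eigenvalues, invariant manifolds, or changes of coordinates are needed. The same energy proves divergence from the unstable fixed points, and the argument extends to any memory length against a memoryless opponent.

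## Introduction

A basic question of learning in games is whether agents who follow their own payoff gradients reach a Nash equilibrium. In zero-sum games, the answer depends on what they remember. Replicator dynamics cycle when neither agent has memory (Mertikopoulos, Papadimitriou, and Piliouras 2018), and they move away from the equilibrium when both remember one round (Fujimoto, Ariu, and Abe 2023).

Unequal memories change the outcome. Fujimoto, Ariu, and Abe (2024) studied two-action games between a one-memory agent and a zero-memory agent. Their main theorem (Thm. 4 there) establishes local convergence at every Nash equilibrium where the utility of the zero-memory agent is strictly concave. Their later study (2025) obtains global results for reactive strategies, which depend only on the opponent's last action. That restriction gives a different dynamical system, and we know of no second proof for general one-memory strategies.

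The difficulty is that the equilibria are not isolated, so a trajectory might drift along them. The original proof finds the spectrum of a $5\times5$ Jacobian, which has a triple zero eigenvalue. It then adds the two attracting dimensions to the three dimensions of the equilibrium set. This addition needs a theorem, usually drawn from center manifold theory. A more direct proof of that theorem (Prüss, Simonett, and Zacher 2009, Thm. 2.1) still uses spectral projections, represents the equilibria as a graph, and passes to a normal form before estimating the drift. Related Jacobian arguments are used for generative adversarial networks (Nagarajan and Kolter 2017; Mescheder, Geiger, and Nowozin 2018).

This study removes those steps. Let $w$ be the deviation of the zero-memory agent from its equilibrium strategy. The velocity of the other agent is a multiple of $w$. One application of the chain rule therefore gives
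$$\ddot w+\mu\dot w+\kappa w=0,$$
with state-dependent coefficients and no remainder. The speed of the whole system is $O(|w|+|\dot w|)$. Thus, when the oscillation is damped, the trajectory has a short total length and cannot drift away.

The tools are classical. Platt and Barr (1987) and Seung (2019) interpret gradient descent-ascent as mechanics with friction, although Seung's convergence theorem assumes isolated fixed points. Bailey and Piliouras (2019) describe memoryless zero-sum learning as frictionless mechanics. Our energy is a standard Lyapunov function for a damped oscillator, and Bhat and Bernstein (2010) develop the principle that short trajectories imply stability. Our contribution is the scalar reduction, which makes these tools sufficient. All proofs are given in full in the Technical Appendix, and none relies on a cited result.

## Preliminary

### Two-Player Normal-Form Games

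Player X has actions $a_1,a_2$, and player Y has actions $b_1,b_2$. We number the outcomes $a_1b_1,a_1b_2,a_2b_1,a_2b_2$ by $i=1,2,3,4$. Outcome $i$ pays $u_i$ to X and $-u_i$ to Y. For a probability $q$, we write $\tilde q:=1-q$.

### Games with Memory Asymmetry

After outcome $i$, X plays $a_1$ with probability $x_i$. Y ignores the past and plays $b_1$ with probability $y$. A strategy profile is a point
$$\boldsymbol z=(\boldsymbol x,y)=(x_1,x_2,x_3,x_4,y)\in(0,1)^5 .$$
We abbreviate $\partial_i:=\partial/\partial x_i$ and $\partial_y:=\partial/\partial y$.

### Formulation as a Markov Chain

Given outcome $i$, the next outcome has distribution $(x_iy,\ x_i\tilde y,\ \tilde x_iy,\ \tilde x_i\tilde y)$. These probabilities are positive, so the chain has a unique stationary distribution $\boldsymbol p$. X's stationary payoff and stationary probability of playing $a_1$ are
$$u^{\rm st}(\boldsymbol z):=\sum_ip_iu_i,\qquad x^{\rm st}(\boldsymbol z):=\sum_ip_ix_i .$$
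A profile is a Nash equilibrium if X cannot raise $u^{\rm st}$ by changing $\boldsymbol x$ and Y cannot lower it by changing $y$.

## Algorithm

The theorem of Fujimoto, Ariu, and Abe (2024) concerns multi-memory gradient ascent in continuous time. With two actions, these dynamics are
$$\dot x_i=x_i\tilde x_i\,\partial_iu^{\rm st},\qquad \dot y=-y\tilde y\,\partial_yu^{\rm st}.\tag{1}$$
Their fixed points in $(0,1)^5$ are the critical points of $u^{\rm st}$.

## Theoretical Results

We first factorize the payoff and read off the equilibria, rederiving the facts we need from Fujimoto, Ariu, and Abe (2024). We then obtain the oscillator equation and deduce convergence.

### Assumptions

The assumption on payoffs is the same as in the original theorem.

**Assumption 1** (No dominant action). *The payoffs satisfy $\min(u_1,u_4)>\max(u_2,u_3)$.*

**Definition 1** (Deviations from the memoryless equilibrium). *Put $c:=u_1-u_2-u_3+u_4>0$. The equilibrium and the value of the game without memory are*
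$$x^{\rm o}:=\frac{u_4-u_3}{c},\qquad y^{\rm o}:=\frac{u_4-u_2}{c},\qquad u^{\rm o}:=u_4-cx^{\rm o}y^{\rm o}.$$
*Define three functions of the profile by*
$$\xi:=x^{\rm st}-x^{\rm o},\qquad w:=y-y^{\rm o},\qquad D:=\tilde x_2x_3-\tilde x_1x_4 .$$

### Analysis of Nash Equilibrium

**Theorem 1** (Factorized payoff). *The function $\xi$ is smooth, and on all of $(0,1)^5$,*
$$u^{\rm st}=u^{\rm o}+c\,\xi w,\qquad \nabla_{\boldsymbol x}\xi\neq\boldsymbol 0,\qquad \operatorname{sign}\partial_y\xi=\operatorname{sign}D.\tag{2}$$

*Proof Sketch.* Y's action is independent of X's, so the stationary distribution is a product. One linear equation then determines $x^{\rm st}$. ∎

Eq. (2) is all that we use about the repeated game. The condition $D>0$ says that X plays $a_1$ more often when Y plays $b_1$ more often. In other words, X punishes a bias of Y.

**Theorem 2** (Fixed points and Nash equilibria). *A profile is a fixed point of Eq. (1) if and only if $\xi=w=0$. It is a Nash equilibrium if and only if it is a fixed point with $D\ge0$.*

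*Proof Sketch.* Differentiate $\xi w$. From a point with $\xi=w=0$, a deviation by X leaves this product at zero, and a deviation by Y gives it the sign of $D$. ∎

### Analysis of Learning Dynamics

The following observation is the key step.

**Theorem 3** (Exact oscillator equation). *There are smooth functions $\boldsymbol g,\mu,\kappa$ of the profile such that every trajectory of Eq. (1) satisfies*
$$\dot{\boldsymbol x}=w\,\boldsymbol g(\boldsymbol z),\qquad \ddot w+\mu(\boldsymbol z)\,\dot w+\kappa(\boldsymbol z)\,w=0.\tag{3}$$
*At every fixed point, $\kappa>0$ and $\mu$ has the sign of $\partial_y\xi$, which is the sign of $D$.*

*Proof Sketch.* The factorized payoff gives the first equation. Differentiating Y's equation in time produces one term proportional to $\dot w$ and one linear in $\dot{\boldsymbol x}=w\boldsymbol g$. ∎

X's learning thus acts on Y as a spring, and X's memory acts as friction. At a fixed point, $\mu$ and $\kappa$ are the coefficients of the quadratic factor of the characteristic polynomial in the original proof. Eq. (3), however, holds along the nonlinear trajectories themselves, which lets us prove the main theorem directly.

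**Theorem 4** (Local convergence to Nash equilibrium). *Let $\boldsymbol z^*$ be a Nash equilibrium with $D>0$. There are constants $\delta_0,K,\lambda>0$ with the following property. Every trajectory with $\delta:=|\boldsymbol z(0)-\boldsymbol z^*|<\delta_0$ converges to a Nash equilibrium $\boldsymbol z^\infty$ with $D>0$, and for all $t\ge0$,*
$$|\boldsymbol z(t)-\boldsymbol z^*|\le(1+K)\,\delta,\qquad |\boldsymbol z(t)-\boldsymbol z^\infty|\le K\delta\,e^{-\lambda t}.\tag{4}$$

*Proof Sketch.* Near $\boldsymbol z^*$, the oscillator has an energy $E$ with $\dot E\le-2\lambda E$ and $|\dot{\boldsymbol z}|=O(\sqrt E)$. Integrating the speed gives both bounds. ∎

This is the local asymptotic stability asserted by Fujimoto, Ariu, and Abe (2024), together with an exponential rate. Each equilibrium with $D>0$ is Lyapunov stable, and the set of these equilibria attracts a full five-dimensional neighborhood of itself. The limit may differ from $\boldsymbol z^*$, as in the original proof, because other fixed points lie arbitrarily close to $\boldsymbol z^*$.

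Reversing the sign of the friction gives their divergence result.

**Corollary 1** (Divergence under negative friction). *Every fixed point with $D<0$ is unstable. More precisely, it is the center of a ball such that every nonconstant trajectory starting in the ball leaves it.*

### Extension to Longer Memories

The number of X's variables plays no role in the oscillator argument. Suppose that X remembers $n\ge1$ rounds and plays $a_1$ with probability $x_s\in(0,1)$ after history $s\in\{1,2,3,4\}^n$, while Y still has no memory. Define $u^{\rm st}$, $x^{\rm st}$, $\xi$, and Eq. (1) from the Markov chain on these histories.

**Corollary 2** (Arbitrary memory length). *For every $n$, the fixed points are the profiles with $\xi=w=0$. Trajectories starting near a fixed point with $\partial_y\xi>0$ converge to a fixed point and satisfy Eq. (4). A fixed point with $\partial_y\xi<0$ is unstable as in Cor. 1.*

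This gives a local explanation of the convergence $(x^{\rm st},y)\to(x^{\rm o},y^{\rm o})$ that the original study observed numerically for $n=2$.

## Discussion

This study reproved local convergence under memory asymmetry (Thm. 4) and the accompanying divergence (Cor. 1) with one energy function. The simplification comes from X's indifference: when Y plays its minimax strategy, X's payoff gradient vanishes. This fact closes the second-order equation for $w$. It also bounds X's drift by the amplitude of the oscillation, so the geometry of the equilibrium set never enters the proof.

Like the original theorem, our results are local and concern continuous time. They do not settle the borderline case $D=0$, nor do they prove the heteroclinic connections seen in the original simulations. In terms of Eq. (3), such a connection is an oscillation that grows under negative friction and dies out after learning has made the friction positive. Controlling this change of sign is a natural next problem.

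# Technical Appendix

## A. Proofs

### Proof of Theorem 1

Averaging the transition probabilities over $\boldsymbol p$ gives
$$\boldsymbol p=(x^{\rm st}y,\ x^{\rm st}\tilde y,\ \tilde x^{\rm st}y,\ \tilde x^{\rm st}\tilde y).$$
Hence
$$u^{\rm st}=c\,x^{\rm st}y-(u_4-u_2)x^{\rm st}-(u_4-u_3)y+u_4=u^{\rm o}+c\,\xi w .$$
Put $P:=x_3y+x_4\tilde y>0$ and $Q:=\tilde x_1y+\tilde x_2\tilde y>0$. The definition of $x^{\rm st}$ becomes $x^{\rm st}=x^{\rm st}(1-Q)+\tilde x^{\rm st}P$, so $x^{\rm st}=P/(P+Q)$. This function is smooth, and
$$\partial_3\xi=\frac{yQ}{(P+Q)^2}>0,\qquad \partial_y\xi=\frac{(x_3-x_4)Q-(\tilde x_1-\tilde x_2)P}{(P+Q)^2}=\frac{D}{(P+Q)^2}.\qquad∎$$

### Proof of Theorem 2

By Eq. (2),
$$\nabla_{\boldsymbol x}u^{\rm st}=c\,w\,\nabla_{\boldsymbol x}\xi,\qquad \partial_yu^{\rm st}=c\,(\xi+w\,\partial_y\xi).\tag{A1}$$
Since $\nabla_{\boldsymbol x}\xi\ne\boldsymbol0$, both vanish exactly when $\xi=w=0$. The strategy space is open, so every Nash equilibrium is such a point.

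Start from such a point. If X deviates, then $w$ stays zero and the payoff is unchanged. If Y deviates, then $\xi$ takes the sign of $Dw$, because $\partial_y\xi$ has the sign of $D$ for every $y$. The payoff change $c\,\xi w$ therefore has the sign of $D$. Thus Y has no profitable deviation exactly when $D\ge0$. ∎

### Proof of Theorem 3

By Eq. (A1), the dynamics are $\dot{\boldsymbol x}=w\boldsymbol g$ and $\dot w=-h$, where
$$g_i:=c\,x_i\tilde x_i\,\partial_i\xi,\qquad h:=c\,y\tilde y\,(\xi+w\,\partial_y\xi).$$
The chain rule gives
$$\ddot w=-(\partial_yh)\,\dot w-(\boldsymbol g\cdot\nabla_{\boldsymbol x}h)\,w .$$
This is Eq. (3) with $\mu:=\partial_yh$ and $\kappa:=\boldsymbol g\cdot\nabla_{\boldsymbol x}h$. At $\xi=w=0$,
$$\mu=2c\,y\tilde y\,\partial_y\xi,\qquad \kappa=c^2y\tilde y\sum_ix_i\tilde x_i(\partial_i\xi)^2>0.\qquad∎$$

### Proof of Theorem 4

Let $\mu_*,\kappa_*>0$ be the values of $\mu,\kappa$ at $\boldsymbol z^*$. Regarding $\dot w=-h(\boldsymbol z)$ as a function of the profile, define
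$$E:=\dot w^2+(\dot w+\mu_*w)^2+2\kappa_*w^2 .$$
This is a positive definite quadratic form in $(w,\dot w)$, so $w$ and $\dot w$ are $O(\sqrt E)$. By Eq. (3) and the continuity of $\mu$ and $\kappa$, we have $\ddot w=-\mu_*\dot w-\kappa_*w+o(\sqrt E)$ as $\boldsymbol z\to\boldsymbol z^*$. Therefore
$$\begin{aligned}\tfrac12\dot E&=\dot w(-\mu_*\dot w-\kappa_*w)-(\dot w+\mu_*w)\kappa_*w+2\kappa_*w\dot w+o(E)\\&=-\mu_*(\dot w^2+\kappa_*w^2)+o(E).\end{aligned}\tag{A2}$$
The form $\dot w^2+\kappa_*w^2$ is also positive definite, and $\dot{\boldsymbol z}=(w\boldsymbol g,\dot w)$. Hence there are $\lambda,C>0$ and a closed ball $B\subset(0,1)^5$ of radius $r>0$ around $\boldsymbol z^*$ on which
$$\dot E\le-2\lambda E,\qquad |\dot{\boldsymbol z}|\le C\sqrt E,\qquad D>0 .$$

Since $w$ and $h$ are smooth and vanish at $\boldsymbol z^*$, we can choose $K$ with $C\sqrt{E}\le K\lambda|\boldsymbol z-\boldsymbol z^*|$ on $B$. As long as the trajectory remains in $B$,
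$$|\dot{\boldsymbol z}(t)|\le C\sqrt{E(\boldsymbol z(0))}\,e^{-\lambda t}\le K\lambda\delta\,e^{-\lambda t}.\tag{A3}$$
Integrating over $[0,t]$ gives $|\boldsymbol z(t)-\boldsymbol z^*|\le(1+K)\delta$. If $\delta<\delta_0:=r/(1+K)$, the trajectory therefore never reaches the boundary of $B$. It exists and satisfies Eq. (A3) for all $t\ge0$.

Integrating over $[t,\infty)$ now gives a limit $\boldsymbol z^\infty\in B$ with $|\boldsymbol z(t)-\boldsymbol z^\infty|\le K\delta e^{-\lambda t}$. By Eq. (A3) and continuity, $\boldsymbol z^\infty$ is a fixed point. It has $D>0$, so it is a Nash equilibrium by Thm. 2. ∎

### Proof of Corollary 1

Now $\mu_*<0<\kappa_*$. The form $E$ is still positive definite, and Eq. (A2) gives $\dot E\ge2\lambda E$ on a small closed ball, for some $\lambda>0$. A nonconstant trajectory starts with $E>0$, since $E=0$ implies $\dot{\boldsymbol z}=\boldsymbol0$. As $E$ is bounded on the ball, the trajectory must leave it. Such trajectories start arbitrarily close to the center, for example at any point with $w\neq0$. ∎

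## B. Longer Memories

This section is not needed for Thm. 4.

### Proof of Corollary 2

The chain on histories is irreducible, so its stationary distribution $\boldsymbol p$ is positive and depends smoothly on $\boldsymbol z$. Y's action is still independent of X's simultaneous action, so $u^{\rm st}=u^{\rm o}+c\,\xi w$. It suffices to show that $\nabla_{\boldsymbol x}\xi\ne\boldsymbol0$. The arguments for the fixed points, Eq. (3), Eq. (4), and instability then apply unchanged, with $\partial_y\xi$ in place of $D$.

We use the policy gradient formula (Sutton et al. 1999) and include its derivation. Fix $\boldsymbol z$. For a function $f$ on histories, let $f_k(s)$ be its expected value at the next history when X plays $a_k$ after $s$. The function $s\mapsto x_s-x^{\rm st}$ has mean zero under $\boldsymbol p$. By irreducibility, the linear system
$$f(s)-x_sf_1(s)-\tilde x_sf_2(s)=x_s-x^{\rm st}\tag{A4}$$
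therefore has a solution $f$.

Let $\boldsymbol p'$ be the stationary distribution of another profile $(\boldsymbol x',y)$. Stationarity gives $\sum_sp'_sf(s)=\sum_sp'_s\bigl(x'_sf_1(s)+\tilde x'_sf_2(s)\bigr)$. Averaging Eq. (A4) over $\boldsymbol p'$ thus yields
$$x^{\rm st}(\boldsymbol x',y)-x^{\rm st}(\boldsymbol x,y)=\sum_sp'_s\,(x'_s-x_s)\bigl(1+f_1(s)-f_2(s)\bigr).$$
Letting $\boldsymbol x'\to\boldsymbol x$ and using Eq. (A4) again, we obtain
$$\frac{\partial\xi}{\partial x_s}=p_s\bigl(1+f_1(s)-f_2(s)\bigr)=\frac{p_s}{x_s}\bigl(f(s)-f_2(s)+x^{\rm st}\bigr).$$
At a history $s$ that maximizes $f$, we have $f(s)\ge f_2(s)$, so this derivative is positive. ∎
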